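# Convolutions on the Wrong Sheaf: Universality, Optimal Depth and Sharp Oversmoothing Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sheaf Convolutional Network (SCN) alternates a step of sheaf diffusion with a $d\times d$ weight matrix shared by all nodes. Bodnar et al. considered whether these weights can compensate for a sheaf that does not fit the task, and showed that they can sometimes increase the Dirichlet energy. We determine how far this control extends. For $d\ge3$, a linear one-channel SCN on a fixed sheaf realises *every* operator of positive determinant, unless its diffusion step is singular or has an explicit kind of symmetry. On every $n$-node graph that carries such a universal sheaf, almost every diagonal sheaf with $d\ge 2$ achieves this with $6n^2$ layers, and no sheaf achieves it with $n^2$. At infinite depth, the weight norm needed to converge to a prescribed operator of rank $r$ has a sharp threshold: the reciprocal of the geometric mean of the $r$ largest singular values of the diffusion step. In particular, with weights of norm $1+\varepsilon$, a generic symmetric diagonal sheaf reproduces the diffusion limit of any invertible sheaf of the same stalk dimension.

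## 1 Introduction

Sheaf neural networks [1, 2] replace the graph Laplacian of a Graph Convolutional Network (GCN) with the Laplacian of a cellular sheaf [3]. Bodnar et al. [1] proved that diffusion on a suitable sheaf solves any node classification task in the infinite time limit. Their sheaves are built from the labels, and a learned sheaf will usually be a different one. They therefore also studied what the weights of an SCN can do when the sheaf is wrong.

For two classes of sheaves, they proved that small weights force oversmoothing [1, Theorems 15 and 16], as they do in GCNs [4, 5]. In the other direction, they exhibited a non-symmetric sheaf, a signal and a small weight matrix that raises the energy of that signal [1, Proposition 17]. An SCN can thus leave the harmonic space. This does not tell us where it can go, how many layers it needs, or how large its weights must be.

**Contributions.** We address all three questions. In Section 3.1, we characterise the sheaves with $d\ge 3$ on which the weights alone produce every linear operator of positive determinant. In Section 3.2, we identify the graphs that carry such sheaves and find the optimal depth up to a factor of six. In Section 4, we prove a lower bound on the weight norm at large depth, valid for all sheaves and all 1-Lipschitz activations, and give a matching construction. It follows that the oversmoothing theorems of [1] already fail for a generic direct sum of two weighted graph Laplacians.

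## 2 Background

**Cellular Sheaves.** Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes. A sheaf $\mathcal F$ of stalk dimension $d$ assigns a restriction map $\mathcal F_{v\trianglelefteq e}\in\mathbb R^{d\times d}$ to each incident node-edge pair. It is *diagonal*, *invertible* or an *$O(d)$-bundle* if all these maps are diagonal, invertible or orthogonal. It is *symmetric* if the two maps on each edge agree. "Almost every" refers to Lebesgue measure on the free entries of the maps, or to Haar measure for bundles.

Put $N=nd$. The Laplacian $L_{\mathcal F}\in\mathbb R^{N\times N}$ has diagonal blocks $D_v=\sum_e\mathcal F_{v\trianglelefteq e}^\top\mathcal F_{v\trianglelefteq e}$ and a block $-\mathcal F_{v\trianglelefteq e}^\top\mathcal F_{u\trianglelefteq e}$ for each edge $e=(v,u)$. With $D=\mathrm{diag}(D_v)$, we consider two normalisations:
$$\Delta_{\mathcal F}=D^{-1/2}L_{\mathcal F}D^{-1/2}\ \ (\textit{plain}),\qquad \Delta_{\mathcal F}=(D+I)^{-1/2}L_{\mathcal F}(D+I)^{-1/2}\ \ (\textit{augmented}).$$
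The first requires $D$ to be invertible and is used in the theory of [1]. The second is used in its experiments. Our statements cover both unless we say otherwise. The *diffusion step* $A:=I-\Delta_{\mathcal F}$ is symmetric and has operator norm $\|A\|\le1$.

**Sheaf Convolutions.** Write $\widehat W:=I_n\otimes W$ for $W\in\mathbb R^{d\times d}$. An SCN layer [1, 2] with $f$ channels, stalk weight $W$ and channel weight $W'$ is the map
$$X\mapsto\sigma(A\widehat WXW'),\qquad X\in\mathbb R^{N\times f}.$$
The Dirichlet energy is $E_{\mathcal F}(X)=\mathrm{tr}(X^\top\Delta_{\mathcal F}X)$. Let $\lambda_*$ be the maximum of $(1-\lambda)^2$ over the non-zero eigenvalues $\lambda$ of $\Delta_{\mathcal F}$. Theorems 15 and 16 of [1] say that a ReLU layer multiplies the energy by at most $\lambda_*\|W\|^2\|W'\|^2$. They apply to one-dimensional sheaves whose two maps on each edge have the same sign, and to symmetric $O(d)$-bundles.

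## 3 The Expressive Power of a Fixed Sheaf

**Preliminaries.** We start from the smallest version of the model, with one channel, no activation and the same sheaf in every layer. Let $GL_N^+$ denote the real $N\times N$ matrices of positive determinant.

**Definition 1.** *A sheaf **realises** $M$ with $L$ layers if $M=A\widehat W_L\cdots A\widehat W_1$ for some $W_1,\dots,W_L\in\mathbb R^{d\times d}$. It is **universal** if it realises every $M\in GL_N^+$.*

The sign restriction is necessary in general, since $\det\widehat W\ge0$ when $n$ is even. A universal sheaf realises, for example, the heat operator $e^{-t\Delta_{\mathcal F'}}$ of every other sheaf $\mathcal F'$ of the same stalk dimension.

Every realised operator is also computed by a ReLU network of the same depth with two channels. Represent a signal $y$ by a pair $(p,q)$ with $y=p-q$, starting from $(x,0)$. The channel weight $W'=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ gives
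$$(p,q)\mapsto\big(\sigma(A\widehat Wy),\ \sigma(-A\widehat Wy)\big),\tag{1}$$
and the new pair represents $A\widehat Wy$.

### 3.1 A Criterion for Universality

**Definition 2.** *A **node symmetry** of $\mathcal F$ is a non-scalar $Z\in\mathbb R^{n\times n}$ such that $Z\otimes I_d$ commutes or anticommutes with $A$.*

Both classes in the oversmoothing theorems of [1] have $A=A_0\otimes I_d$, so $A_0$ is a node symmetry. Apart from singularity, such symmetries turn out to be the only obstruction.

**Theorem 3.** *Let $d\ge3$ and use the plain normalisation. A sheaf is universal if and only if $A$ is invertible and there is no node symmetry. Otherwise, the operators realised at all depths lie in one proper algebraic subset of $\mathbb R^{N\times N}$. The same holds for the augmented normalisation when $nd$ is not a perfect square.*

The criterion can be checked with one determinant and two linear systems. The main difficulty in proving it is that a network cannot apply $A^{-1}$. Its operators form only a semigroup, and a semigroup of full dimension can still be small, as the matrices with positive entries show. The next result rules this out, using the symmetry of $A$.

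**Proposition 4.** *Let $d\ge2$. If the operators realised at some depth contain a non-empty open set, then the sheaf is universal.*

### 3.2 The Depth of Universal Sheaves

We now ask which graphs and which classes of sheaves give universality.

**Definition 5.** *For the plain normalisation, $G$ is **admissible** if it is not bipartite and its nodes can be covered by node-disjoint edges and cycles. For the augmented normalisation, every connected graph is admissible.*

**Proposition 6.** *If $G$ is not admissible, no sheaf on $G$ is universal.*

**Diagonal.** A diagonal sheaf is a direct sum of $d$ one-dimensional sheaves, coupled only through the stalk weights. This coupling is already enough.

**Theorem 7.** *Let $G$ be admissible and $d\ge2$. Almost every diagonal sheaf realises every $M\in GL_N^+$ with $6n^2$ layers. For the plain normalisation, so does almost every symmetric diagonal sheaf.*

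When $G$ contains a cycle, the proof also covers the residual layer $x\mapsto x-\Delta_{\mathcal F}\widehat Wx$ of Neural Sheaf Diffusion [1]. On almost every fixed diagonal sheaf, $6n^2$ such layers give a positive multiple of any $M\in GL_N^+$.

The depth in Theorem 7 is optimal up to the factor six, for every graph and every $d$.

**Proposition 8.** *For every sheaf, the closure of the set of operators realised with at most $n^2$ layers has measure zero.*

**General and orthogonal.** The other classes considered in [1] are also generically universal, although we do not bound their depth.

**Proposition 9.** *Let $G$ be admissible and $d\ge2$. Almost every sheaf is universal. For the plain normalisation, so is almost every symmetric sheaf and, if $d\ge3$, almost every $O(d)$-bundle whose diffusion step is invertible.*

> **Summary:** On an admissible graph, a random diagonal sheaf with two-dimensional stalks can imitate diffusion on any other sheaf of that dimension, using four trainable numbers per layer. Realising all operators of positive determinant takes $\Theta(n^2)$ layers.

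## 4 Expressive Power at Infinite Depth

The results above put no bound on the weights, whereas oversmoothing concerns deep networks with small weights. We now determine which linear operators such networks can converge to.

**Definition 10.** *A network is **$s$-bounded** if $\|W\|\|W'\|\le s$ in every layer. If $a_1\ge\dots\ge a_N$ are the singular values of $A$, the **thresholds** of the sheaf are*
$$s_r:=(a_1a_2\cdots a_r)^{-1/r},\qquad 1\le s_1\le\dots\le s_N\le\infty .$$

The lower bound needs no assumption on the sheaf. Let $\tau_r(M)$ denote the $r$-th largest singular value of $M$.

**Theorem 11.** *Let $\Phi$ be an $s$-bounded SCN with $L$ layers, $f$ channels in each layer and a 1-Lipschitz activation. For every $M\in\mathbb R^{N\times N}$ and $1\le r\le N$,*
$$\sup_{\|X\|_F\le1}\|\Phi(X)-MX\|_F\ \ge\ \tau_r(M)-(s/s_r)^L .$$

Thus, when $s<s_r$, no operator of rank at least $r$ is a limit of increasingly deep $s$-bounded networks. Above the threshold, a universal sheaf reaches every operator of rank $r$, subject to the sign restriction.

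**Theorem 12.** *Let $\mathcal F$ be universal and $s>s_r$. Let $M$ have rank at most $r$ and $\det M\ge0$. There is an infinite $s$-bounded linear SCN with eventually periodic weights whose operator at the end of each period converges exponentially to $M$. If $A$ has non-negative entries, the same holds for a two-channel ReLU network, with signals represented as in (1).*

Taking $W'=I$ extends the linear construction to any number of channels, so the two theorems match. For sheaves made of ordinary weighted graphs, the first $d$ thresholds equal one.

**Corollary 13.** *Use the plain normalisation, and let $G$ be admissible and $d\ge2$. For almost every symmetric diagonal sheaf and every $\varepsilon>0$, there are $(1+\varepsilon)$-bounded networks, both linear and ReLU, converging as in Theorem 12 to any prescribed operator of rank at most $d$. These operators include:*

1. *the orthogonal projection onto $\ker\Delta_{\mathcal F'}$, for any invertible sheaf $\mathcal F'$ of stalk dimension $d$;*
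2. *for any labelling with any number of classes, an operator whose output linearly separates the classes for almost all inputs.*

*In contrast, the Dirichlet energy tends to zero along every $1$-bounded linear network on such a sheaf.*

These sheaves have $\lambda_*<1$, so $\lambda_*(1+\varepsilon)^2<1$ for small $\varepsilon$. On each one-dimensional summand, [1, Theorem 15] then forces the energy to decay exponentially. On their direct sum, the limit can be any rank-one operator, so the energy need not decay at all.

The contraction factor in [1] also suggests that keeping a $(d+1)$-st direction should require weights of norm $\lambda_*^{-1/2}$. The actual threshold for these sheaves is $s_{d+1}=\lambda_*^{-1/(2d+2)}$.

> **Summary:** On a universal sheaf, a bound on the weights restricts the rank of the infinite-depth limit and leaves its range and kernel free. Asymmetric restriction maps are not needed for this control.

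## 5 Related Work, Discussion, and Conclusion

**Sheaf Neural Networks and Oversmoothing.** The closest earlier results are those of [1, Section 4]. Later theory has mostly studied harmonic spaces [7, 8] or changed the architecture [6, 9, 10]. Bundle Neural Networks [6] approximate even non-linear feature transformations, using learned bundles, injective positional encodings and width linear in the number of nodes. The separation result of [10] uses a sheaf constructed from the labels. Our sheaves are fixed before the target is known, and one channel suffices. Roth and Liebig [11] interpret oversmoothing as rank collapse of the feature matrix, while Section 4 concerns the rank of the map from inputs to outputs.

**Graph Filters and Matrix Factorisations.** Under spectral assumptions, polynomial graph filters send one given input to any output [12]. Filters with node-dependent coefficients implement larger families of operators [13]. Theorem 7 obtains all of $GL_N^+$ with coefficients shared by all nodes. It relies on Urschel's factorisation into six block unitriangular matrices [14] and on Tavgen's rank reduction argument [15]. Such factorisations were used for normalising flows in [16].

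**Control Theory and Dynamics.** Several ideas in our proofs come from these fields. Lie algebra criteria for controllability go back to [17], and symmetry criteria are used in quantum control [18]. Proposition 4 follows the approach to semigroups with interior in [19], although our proof is self-contained. Equalising expansion rates by permuting eigendirections is an idea from [20]. Lemma 14 uses an elementary case of the coordinatisation of root-graded Lie algebras [21]. Theorem 11 adapts the volume argument used to bound the dimension of attractors [22].

**Limitations.** Our results concern expressivity and say nothing about training or generalisation. The weights in Theorem 7 solve Vandermonde systems, which may be badly conditioned. In Theorem 12, we do not bound the period or the size of the features within a period. Its ReLU version doubles the channels, so we claim a sharp threshold at every rank only for linear networks. We leave open an explicit criterion for $d=2$, and whether every universal sheaf has depth $O(n^2)$.

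**Conclusion.** On a generic fixed sheaf over an admissible graph, shared stalk weights can undo the choice of sheaf entirely. For diagonal sheaves the cost in depth is quadratic, and at infinite depth the cost in weight norm is determined by the spectrum.

## A Proofs for the Universality Criterion

**Proof of Proposition 4.** The hypothesis implies that $A$ is invertible. Let $S$ be the semigroup generated by $A$ and the invertible matrices $\widehat W$. It is closed under transposition. Its interior $S^\circ$ is non-empty and satisfies $SS^\circ S\subseteq S^\circ$. We will show that $I\in S^\circ$.

*Step 1: a basis.* For $g\in S^\circ$, the positive definite matrix $g^\top g$ lies in $S^\circ$. Perturb it to a symmetric $P\in S^\circ$ with eigenvalues $p_1>\dots>p_N>0$.

Let $\Pi=I_n\otimes e_1e_1^\top$. This projection is not scalar because $d\ge2$, so for $0<j<N$ a generic $j$-dimensional subspace is not $\Pi$-invariant. After conjugating $P$ by a small generic rotation, we may assume that the span of its first $j$ eigenvectors is not $\Pi$-invariant for any $0<j<N$. From now on, we write matrices in an orthonormal eigenbasis of $P$.

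*Step 2: a larger set.* Let
$$T=\{g:\ P^kgP^k\in S^\circ\text{ for some }k\ge1\}.$$
This set is open, contains $S$ and is closed under transposition. Suppose that $P^kgP^k\in S^\circ$ and that $u$ is lower unitriangular. Then $P^luP^{-l}\to I$ as $l\to\infty$. In the identity
$$P^{k+l}\,ug\,P^{k+l}=\big(P^{k+l}uP^{-k-l}P\big)\,P^{l-1}\,\big(P^kgP^k\big)\,P^l,$$
the first factor therefore lies in $S^\circ$ for large $l$, and so $ug\in T$. By transposition, $T$ is also stable under right multiplication by upper unitriangular matrices.

*Step 3: one vanishing minor.* Fix $0<j<N$. The leading $j\times j$ block of $\Pi$ has eigenvalues in $[0,1]$. If they were all $0$ or $1$, the first $j$ basis vectors would span a $\Pi$-invariant subspace. So the block has an eigenvalue $\theta\in(0,1)$. The matrix $I-\theta^{-1}\Pi$ is an invertible matrix of the form $\widehat W$. It lies in $T$, and its $j$-th leading principal minor is zero.

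Parametrise the matrices whose $j$-th leading minor vanishes by writing the leading block as $XY^\top$, with $X,Y\in\mathbb R^{j\times(j-1)}$, and leaving the other entries free. Every other leading minor is a non-zero polynomial in these parameters, as the permutation matrix of the transposition $(j\ \,j{+}1)$ shows. Since $T$ is open, it contains a matrix $g$ whose only vanishing leading minor is the $j$-th.

*Step 4: a scalar matrix.* By the Bruhat decomposition, $g=u_-m_ju_+$, where $u_-$ and $u_+$ are lower and upper unitriangular and $m_j$ is monomial. Step 2 gives $m_j\in T$. The leading minors of $m_j$ equal those of $g$, which forces its permutation to be $(j\ \,j{+}1)$. Hence $S^\circ$ contains a monomial matrix $P^km_jP^k$ with this permutation.

The product of these matrices over $j=1,\dots,N-1$ is monomial, and its permutation is an $N$-cycle. Its $N$-th power is a non-zero scalar matrix in $S^\circ$. All non-zero scalar matrices lie in $S$, so $I\in S^\circ$.

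A neighbourhood of $I$ generates the connected group $GL_N^+$ as a semigroup, so $S\supseteq GL_N^+$. If $\det A<0$, then $S$ contains all invertible matrices. In either case $GL_N^+\subseteq AS$, and every element of $AS$ is realised. ∎

**Lemma 14.** *Let $d\ge3$. Suppose that $A$ is invertible, that there is no node symmetry, and that either $\mathrm{tr}A=0$ or $N$ is not a perfect square. Then the matrices $A^k\widehat WA^{-k}$, with $k\in\mathbb Z$ and $W\in\mathbb R^{d\times d}$, generate $\mathbb R^{N\times N}$ as a Lie algebra.*

*Proof.* It suffices to show that the complex Lie algebra $\mathfrak g$ that they generate is $\mathbb C^{N\times N}$. Note that $\mathfrak g$ is stable under adjoints and under conjugation by $A^{\pm1}$.

*Step 1: only scalars commute with $\mathfrak g$.* The generators are real, so it is enough to consider their real commutant. It consists of matrices of the form $Z\otimes I_d$ and is stable under conjugation by $A$. This conjugation is self-adjoint for the Frobenius inner product. The commutant is therefore spanned by matrices $Y\neq0$ with $AY=cYA$ for some real $c\ne0$.

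Transposing gives $Y^\top A=cAY^\top$, so $Y^\top Y$ commutes with $A$. Since there is no node symmetry, $Y^\top Y$ is scalar, and $Y$ is a multiple of an orthogonal matrix. Taking norms in $Y^{-1}AY=cA$ gives $c=\pm1$. Hence $Y$ is scalar.

*Step 2: a simple ideal.* Under the adjoint action of $I_n\otimes\mathfrak{sl}_d$, the space $\mathbb C^{N\times N}$ has the two isotypic components $\mathbb C^{n\times n}\otimes I_d$ and $\mathbb C^{n\times n}\otimes\mathfrak{sl}_d$. Since $\mathfrak g$ is a submodule,
$$\mathfrak g=(\mathcal D\otimes I_d)\oplus(\mathcal J\otimes\mathfrak{sl}_d)$$
for some subspaces $\mathcal D,\mathcal J\subseteq\mathbb C^{n\times n}$, and $[\mathcal D,\mathcal J]\subseteq\mathcal J$. Because $d\ge3$, we can use the matrix units $E_{ij}$ to compute
$$[Z\otimes E_{12},\,Z'\otimes E_{23}]=ZZ'\otimes E_{13}.$$
So $\mathcal J$ is an associative algebra. It contains $I_n$ and is closed under adjoints.

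Let $p$ be a central projection of $\mathcal J$ and $\delta$ a derivation of $\mathcal J$. Then $\delta p=2p\,\delta p$, which forces $\delta p=0$. Thus $p\otimes I_d$ commutes with $\mathfrak g$, and $p\in\{0,I\}$ by Step 1. It follows that $\mathcal J$ is isomorphic to a full matrix algebra.

There is then a unitary identification $\mathbb C^N=V_1\otimes V_2$ under which $\mathcal J\otimes\mathbb C^{d\times d}=\mathrm{End}(V_1)\otimes I$. The space $\mathcal J\otimes\mathfrak{sl}_d$ contains all off-diagonal blocks of this algebra, so it generates the Lie algebra $\mathfrak s:=\mathfrak{sl}(V_1)\otimes I$. This is a simple ideal of $\mathfrak g$.

*Step 3: its conjugates.* The map $[\log A^2,\cdot\,]$ is the logarithm of conjugation by $A^2$. That conjugation is diagonalisable, so its logarithm is a polynomial in it and restricts to a derivation of $\mathfrak g$. Every derivation preserves the ideal $\mathfrak s=[\mathfrak s,\mathfrak s]$. Exponentiating gives $A^2\mathfrak sA^{-2}=\mathfrak s$. With $\mathfrak s':=A\mathfrak sA^{-1}$, which is also a simple ideal, we obtain
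$$\mathfrak g=\mathbb CI+\mathfrak s+\mathfrak s'.$$
If $\mathfrak s'=\mathfrak s$, then Step 1 gives $\dim V_2=1$ and the lemma follows.

Otherwise the two ideals commute. Then $\mathbb CI+\mathfrak s'$ is a full matrix algebra contained in $I\otimes\mathrm{End}(V_2)$. Its commutant there is trivial by Step 1, so it equals $I\otimes\mathrm{End}(V_2)$. Hence $\dim V_1=\dim V_2$, and $N$ is a perfect square.

Conjugation by $A$ now exchanges the two tensor factors. Automorphisms of matrix algebras are inner, so $A(x\otimes y)=By\otimes Cx$ for invertible maps $B:V_2\to V_1$ and $C:V_1\to V_2$. The adjoint sends $x\otimes y$ to $C^*y\otimes B^*x$. Since $A=A^*$, we get $C=cB^*$ for some $c\neq0$. Then $\mathrm{tr}A=\mathrm{tr}(BC)=c\|B\|_F^2\ne0$. Both alternatives in the hypothesis fail, a contradiction. ∎

**Proof of Theorem 3.** If $A$ is singular, so is every realised operator. If $Z$ is a node symmetry, every realised operator commutes or anticommutes with $Z\otimes I_d$, and each of these conditions defines a proper subspace. This proves necessity, for every $d$.

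Conversely, the diagonal blocks of $A$ vanish under the plain normalisation, so Lemma 14 applies in both cases of the theorem. Let $Y_L\subseteq\mathbb R^{N\times N}$ be the Zariski closure of the image of the polynomial map
$$(W_0,\dots,W_L)\mapsto\widehat W_0A\widehat W_1\cdots A\widehat W_LA^{-L}.$$
The sets $Y_L$ are irreducible and increasing, so they are eventually equal to one set $Y$.

From $\widehat WAY_LA^{-1}\subseteq Y_{L+1}$ we get $AYA^{-1}\subseteq Y$, with equality by dimension, and then $\widehat WY\subseteq Y$. So $Y$ is stable under left multiplication by every $A^k\widehat WA^{-k}$. By Lemma 14, the invertible matrices of this form generate a group containing $GL_N^+$. Since $I\in Y$, we conclude that $Y=\mathbb R^{N\times N}$.

A polynomial map with Zariski dense image has a surjective derivative at some point. Thus the operators realised at some depth contain an open set, and Proposition 4 applies. ∎

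## B Depth and Genericity Proofs

**Proof of Proposition 6.** Only the plain normalisation is concerned, so the non-zero blocks of $A$ lie on edges. If $G$ is bipartite, the diagonal sign matrix of the bipartition is a node symmetry.

If $A$ is invertible, comparing ranks shows that every set of nodes has at least as many neighbours as elements. Hall's theorem then gives a permutation that sends each node to a neighbour. Its orbits cover $V$ by disjoint edges and cycles. ∎

Call a pair $(B,C)$ of invertible $n\times n$ matrices *spanning* if the matrices $B^{-k}C^k$ with $0\le k<n^2$ span $\mathbb R^{n\times n}$. Equivalently, $q(B,C)\neq0$, where
$$q(B,C):=\det B\cdot\det C\cdot\det\big[\mathrm{vec}(B^{n^2-1-k}C^k)\big]_{0\le k<n^2}.$$
This polynomial is homogeneous in each argument.

Let $\mathcal M$ be the space of symmetric $n\times n$ matrices supported on the edges of $G$. In this definition and in the next lemma, we add a loop at every node in the augmented case. In both cases, an admissible graph then has an odd closed walk and a cover by disjoint edges and cycles, counting loops as cycles.

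**Lemma 15.** *If $G$ is admissible, then $\mathcal M^2$ contains a spanning pair.*

*Proof.* We first prove three properties of almost every $B\in\mathcal M$.

*(a) $B$ is invertible.* A cover by edges and cycles gives a monomial of $\det B$ whose coefficient is plus or minus a power of two.

*(b) The non-zero eigenvalues of $B$ are simple.* This holds on any graph, admissible or not. Almost every $B$ has the largest possible number of distinct eigenvalues, so none of them splits under small perturbations. By first-order perturbation theory, every element of $\mathcal M$ then compresses to a scalar on each eigenspace.

If $x,y$ are orthonormal eigenvectors for the same eigenvalue $\lambda$, this gives $x_ux_v=y_uy_v$ and $x_uy_v+y_ux_v=0$ on every edge. Equivalently, $(x_u+\mathrm iy_u)(x_v+\mathrm iy_v)=0$. So $x_ux_v=0$ on every edge, and $\lambda=x^\top Bx=0$.

*(c) No eigenvector of $B$ has a zero entry.* Otherwise, by connectivity, an eigenvector $x$ vanishes at some node $w$ but not at all of its neighbours. Then $x$ restricts to an eigenvector of the submatrix $B'$ on $V\setminus\{w\}$, with non-zero eigenvalue by (a), and $\sum_{u\neq w}B_{wu}x_u=0$. By (b), almost every $B'$ has only finitely many such eigenvectors up to scale. Given $B'$, the free entries $B_{wu}$ are thus confined to finitely many hyperplanes, a set of measure zero.

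Fix $B$ with these properties, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $x^i$. For $i\ne j$, we claim that neither of the linear forms
$$H\mapsto\langle x^i,Hx^j\rangle,\qquad H\mapsto\frac{\langle x^i,Hx^i\rangle}{\lambda_i}-\frac{\langle x^j,Hx^j\rangle}{\lambda_j}$$
vanishes on $\mathcal M$. Put $\rho_v=x^i_v/x^j_v$. If the first form vanished, we would have $\rho_u+\rho_v=0$ on every edge. If the second vanished, we would have $\rho_u\rho_v=\lambda_i/\lambda_j$ on every edge. In either case, $\rho$ would agree at the two ends of every walk of even length. Any two nodes are joined by such a walk, so $\rho$ would be constant, contradicting $x^i\perp x^j$.

Choose $H\in\mathcal M$ at which all these forms are non-zero. Let $C=B+tH$, with analytic eigenvalues $\mu_j(t)$ and unit eigenvectors $y^j(t)$ such that $y^j(0)=x^j$. For $i\neq j$, both $\langle x^i,y^j(t)\rangle$ and $\mu_i(t)/\mu_j(t)$ have non-zero derivative at $t=0$. Hence, for small $t\neq0$, the matrix $C$ is invertible, all overlaps $\langle x^i,y^j\rangle$ are non-zero, and the $n^2$ ratios $\mu_j/\lambda_i$ are distinct. Finally,
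$$\langle x^i,B^{-k}C^ky^j\rangle=(\mu_j/\lambda_i)^k\,\langle x^i,y^j\rangle,$$
so the pair is spanning by the Vandermonde determinant. ∎

Now order the coordinates of $\mathbb R^N$ by stalk index, so that matrices have $d\times d$ blocks of size $n$. Let $\mathcal U^+$ and $\mathcal U^-$ be the groups of upper and lower block triangular matrices with identity diagonal blocks.

**Lemma 16.** *For $d\ge2$, we have $SL_N(\mathbb R)=(\mathcal U^+\mathcal U^-)^3$.*

*Proof.* The case $d=2$ is Urschel's theorem [14]. For larger $d$ we follow [15]. Let $\Gamma_i\cong SL_{2n}(\mathbb R)$ act on the blocks $i$ and $i+1$. We have $\mathcal U^\pm=\mathcal U_i^\pm\mathcal N_i^\pm$, where $\mathcal U_i^\pm=\mathcal U^\pm\cap\Gamma_i$, and $\mathcal N_i^\pm$ consists of the elements of $\mathcal U^\pm$ whose $(i,i+1)$ and $(i+1,i)$ blocks vanish. Since $\Gamma_i$ normalises $\mathcal N_i^\pm$,
$$(\mathcal U^+\mathcal U^-)^3=(\mathcal U_i^+\mathcal U_i^-)^3(\mathcal N_i^+\mathcal N_i^-)^3=\Gamma_i\,(\mathcal N_i^+\mathcal N_i^-)^3 .$$
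So this set is stable under left multiplication by every $\Gamma_i$, and these groups generate $SL_N(\mathbb R)$. ∎

**Proof of Theorem 7.** A diagonal sheaf has $A=\mathrm{diag}(A_1,\dots,A_d)$, where the $A_i\in\mathcal M$ are the diffusion steps of $d$ independent one-dimensional sheaves.

*Step 1: almost surely, all pairs $(A_i,A_j)$ with $i\neq j$ are spanning.* Fix the signs of the maps of a one-dimensional sheaf. Take any $B\in\mathcal M$ whose entry on each edge has the sign of the product of the two maps there. In the augmented case, also require a positive diagonal. Such matrices form an open cone in $\mathcal M$.

Rescale $B$ so that its entrywise absolute value has Perron eigenvalue one, with positive eigenvector $p$. For $e=(v,u)$, set $g_{ve}=\pm\sqrt{|B_{vu}|p_u/p_v}$ with the prescribed sign. Then
$$g_{ve}g_{ue}=B_{vu},\qquad\sum_eg_{ve}^2=1-B_{vv}.$$
The matrix $B$ is the diffusion step of the following sheaf.

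- In the plain case, take $\mathcal F_{v\trianglelefteq e}=p_vg_{ve}$, so that $D_v=p_v^2$. This sheaf is symmetric when the two signs on each edge agree.
- In the augmented case, take $\mathcal F_{v\trianglelefteq e}=g_{ve}/\sqrt{B_{vv}}$, so that $D_v+1=1/B_{vv}$.

By Lemma 15 and the homogeneity of $q$, the analytic function $q(A_i,A_j)$ does not vanish identically on any open orthant of diagonal sheaves. In the plain case, the same is true for symmetric diagonal sheaves. It is therefore non-zero almost everywhere.

*Step 2: triangular weights.* With $m=n^2$, we have
$$A\widehat W_{m-1}\cdots A\widehat W_0=A^m\,U_{m-1}\cdots U_0,\qquad U_k:=A^{-k}\widehat W_kA^k .$$
Take each $W_k=(w^k_{ij})$ upper unitriangular. For $i<j$, the $(i,j)$ block of $U_{m-1}\cdots U_0$ is
$$\sum_{k=0}^{m-1}w^k_{ij}\,A_i^{-k}A_j^k\tag{2}$$
plus terms involving only the entries $w^k_{ab}$ with $b-a<j-i$. By Step 1, we can prescribe all these blocks, in increasing order of $j-i$. So $m$ layers realise all of $A^m\mathcal U^+$. In the same way, they realise all of $A^m\mathcal U^-$.

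The matrix $A$ normalises $\mathcal U^\pm$, so by Lemma 16, $6m$ layers realise all of $A^{6m}SL_N(\mathbb R)$. Since $\det A^{6m}>0$, rescaling one weight gives all of $GL_N^+$. ∎

*Residual layers.* For $W=I+R$ with $R$ strictly triangular, the residual layer equals $A(I-A^{-1}\Delta_{\mathcal F}\widehat R)$. Step 2 then applies with (2) multiplied on the left by $-A_i^{-1}(I-A_i)$. If $G$ has a cycle, this factor is almost surely invertible, because a non-zero harmonic signal requires the ratios of the restriction maps around the cycle to multiply to one. We again obtain all of $A^{6m}SL_N(\mathbb R)$.

**Proof of Proposition 8.** The product $A\widehat W_L\cdots A\widehat W_1$ is linear in each weight, so we may take all weights but one to have unit Frobenius norm. The realised set is therefore semialgebraic of dimension at most $L(d^2-1)+1$. For $L\le n^2$, this is at most $N^2-n^2+1<N^2$. Taking the closure does not increase the dimension. ∎

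**Proof of Proposition 9.** Almost every sheaf is invertible. The connected components of the set of invertible sheaves are indexed by the signs of the determinants of the maps, so each contains a diagonal sheaf satisfying Theorem 7.

For that sheaf, Sard's theorem gives weights at which the product of $6n^2$ layers has a surjective derivative with respect to the weights. Keep these weights fixed. A non-zero maximal minor of the derivative is an analytic function of the sheaf, so it is non-zero almost everywhere on the component. Wherever it is non-zero, the realised operators contain an open set, and Proposition 4 applies. The argument for symmetric sheaves is identical.

For an $O(d)$-bundle, write $A=\sum_{i,j}A^{ij}\otimes E_{ij}$ in the original ordering, and let $R_e=\mathcal F_{v\trianglelefteq e}^\top\mathcal F_{u\trianglelefteq e}$. The matrix $A^{ii}\in\mathcal M$ has entries $(R_e)_{ii}/\sqrt{\deg v\deg u}$.

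For $d\ge3$, the first two columns of $R_e$ range over all orthonormal pairs on either component of $O(d)$. So $((R_e)_{11},(R_e)_{22})$ ranges over $[-1,1]^2$, independently for each edge. By Lemma 15 and analyticity, $(A^{11},A^{22})$ is almost surely spanning.

If $Z\otimes I_d$ commutes or anticommutes with $A$, then $Z$ commutes with every $(A^{11})^{-k}(A^{22})^k$, and hence is scalar. Theorem 3 completes the proof. ∎

## C Infinite-Depth Proofs

**Proof of Theorem 11.** Mollification approximates $\sigma$ uniformly by smooth 1-Lipschitz functions, so we may assume that $\sigma$ is smooth. Let $\eta$ be the supremum in the statement and $\tau=\tau_r(M)$. We may assume $\eta<\tau$.

Let $\mathcal E$ be the space of matrices $X$ whose columns lie in the span of the first $r$ right singular vectors of $M$. It has dimension $k=rf$. Let $\psi:\mathcal E\to M\mathcal E$ be $\Phi$ followed by orthogonal projection onto $M\mathcal E$. For $Y\in M\mathcal E$ with $\|Y\|_F\le\tau-\eta$, the map
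$$X\mapsto (M|_{\mathcal E})^{-1}\big(Y+MX-\psi(X)\big)$$
sends the unit ball of $\mathcal E$ to itself. By Brouwer's theorem it has a fixed point, which satisfies $\psi(X)=Y$. So the image of the unit ball under $\psi$ contains a ball of radius $\tau-\eta$.

On the other hand, the $k$ largest singular values of $X\mapsto AX$ have product $(a_1\cdots a_r)^f=s_r^{-k}$. The weights of a layer expand $k$-dimensional volume by at most $s^k$. The activation and the projection do not expand it. So the Jacobian determinant of $\psi$ is at most $(s/s_r)^{kL}$ in absolute value. Comparing volumes gives $\tau-\eta\le(s/s_r)^L$. ∎

**Proof of Theorem 12.** The case $M=0$ is trivial. The thresholds are non-decreasing, so we may assume that $M$ has rank exactly $r$.

Let $u_1,\dots,u_N$ be orthonormal eigenvectors of $A$, ordered so that their eigenvalues have moduli $a_1,\dots,a_N$. Let $\Pi$ be the orthogonal projection onto the span of the first $r$. Define $Q$ to permute $u_1,\dots,u_r$ cyclically up to signs and to multiply the remaining $u_j$ by $1/2$. Choose the signs so that $\det Q>0$. For $K\ge1$, put
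$$B_K=\big(Q\,(s_rA)^{2K}\big)^{2r}.$$
In $r$ rounds, each of $u_1,\dots,u_r$ visits every one of these eigendirections once. It is therefore multiplied by $\pm(s_r^r\,a_1\cdots a_r)^{2K}=\pm1$, so $B_K$ is the identity on their span. On the orthogonal complement, $B_K$ has norm at most $1/4$, because $s_ra_j\le1$ for $j>r$. Hence $\|B_K^t-\Pi\|\le4^{-t}$.

Write $M=M_1\Pi M_2$ with $M_1,M_2\in GL_N^+$. For $r<N$, the signs of the determinants can be adjusted on $\ker\Pi$. For $r=N$, take $M_1=M$ and $M_2=I$. Our network applies $M_1B_KM_2$ once and then repeats $M_1B_KM_1^{-1}$. After $t$ blocks, its operator is $M_1B_K^tM_2$, which converges exponentially to $M$.

It remains to bound the weights. By universality, fix realisations of $Q$, $M_1$, $M_1^{-1}$ and $M_2$. Each block then consists of $4rK$ *idle* layers with weight $s_rI$, together with a list of layers that does not depend on $K$. The geometric mean of the weight norms in a block tends to $s_r$ as $K\to\infty$, so it is below $s$ for large $K$. Multiply the weights in each block by positive scalars with product one, so that every norm equals this mean. The operators of the blocks are unchanged, and the network is $s$-bounded.

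For ReLU, implement the non-idle layers by (1). The first layer is of this kind, and both channels are non-negative from then on. If $A$ has non-negative entries, an idle layer with $W'=I$ sends $(p,q)$ to $(s_rAp,s_rAq)$, as required. Only boundedly many layers in a block pay the factor $\|W'\|=2$, so the geometric mean of $\|W\|\|W'\|$ still tends to $s_r$. The rescaling remains valid because ReLU is positively homogeneous. ∎

**Proof of Corollary 13.** By Theorem 7, the sheaf is almost surely universal. Each $A_i$ is the normalised adjacency matrix of a connected non-bipartite graph with positive weights. So $A$ has non-negative entries, $a_1=\dots=a_d=1$ and $\lambda_*=a_{d+1}^2<1$. Thus $s_d=1$, and Theorem 12 gives the main claim.

For (1), a harmonic signal of an invertible sheaf is determined by its value at one node, so the projection has rank at most $d$.

For (2), assign distinct points of a unit circle in $\mathbb R^d$ to the classes, and let $y_v$ be the point assigned to the class of $v$. Take $M=yy^\top$. Whenever $\langle y,x\rangle\ne0$, the output $Mx$ places the classes at distinct points of a circle. Each class is then separated from the others by a hyperplane.

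Finally, suppose that $x_{t+1}=A\widehat W_tx_t$ with $\|W_t\|\le1$. Then
$$\|x_t\|^2-\|x_{t+1}\|^2\ \ge\ (1-\lambda_*)\,\mathrm{dist}(\widehat W_tx_t,\ker\Delta_{\mathcal F})^2\ \ge\ (1-\lambda_*)\,\mathrm{dist}(x_{t+1},\ker\Delta_{\mathcal F})^2 .$$
The left-hand side is summable in $t$, so $E_{\mathcal F}(x_t)\to0$. ∎
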